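# A Lower Bound for the Variational Analysis of the Spectral Abscissa at a Real Matrix with a Nongeneric Multiple Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract** Working in the space of complex matrices, Grundel and Overton described the subgradients of the spectral abscissa at the smallest derogatory, defective matrix by a few polynomial conditions. We show that in the space of real matrices no comparably short description exists in general. For explicit nilpotent matrices of arbitrarily large order $n$, every Boolean combination of polynomial conditions of fixed depth $d$ that defines the real subdifferential has size $\exp(\Omega(n^{1/(4d+8)}))$, whatever the degrees of the polynomials. The cause is the signature of a quadratic form. At nilpotent matrices whose Jordan block sizes differ by at least four, we prove that this signature is the only obstruction for generic candidate subgradients that have a single eigenvalue and satisfy one linear inequality. We also prove a parity condition that holds at every real matrix. It yields the real subdifferential when all active eigenvalues are nondefective, and at the matrix of Grundel and Overton.

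**Keywords** Spectral abscissa · Real matrix · Subgradient · Derogatory eigenvalue · Signature · Lower bound

## 1 Introduction

Let $\alpha(X)$ be the *spectral abscissa* of $X\in\mathbb C^{n\times n}$, the largest real part of an eigenvalue, and let $\alpha_{\mathbb R}$ be the restriction of $\alpha$ to $\mathbb R^{n\times n}$. An eigenvalue is *active* if its real part is $\alpha(X)$. It is *derogatory* if it has several Jordan blocks, and *defective* if one of its blocks has size greater than one.

Burke and Overton [7] found the regular subgradients of $\alpha$ at every matrix. They also found all subgradients when the active eigenvalues are all nonderogatory or all nondefective. Burke and Eaton [6] extended the regular and nonderogatory theory to other spectral max functions. Grundel and Overton [10] settled the first derogatory, defective case, with blocks of sizes 2 and 1. They raised the prospect of a general result, and explained that optimality conditions call for the strongest possible restrictions on subgradients.

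These papers work with complex matrices, whereas the matrix families that motivate [10] are real. For a real family, the chain rule [15, Theorem 10.6] can be applied to $\alpha_{\mathbb R}$ in place of $\alpha$. We ask how far the result of [10] can be improved in this setting.

The conditions can be strengthened: at the matrix of [10], the real subdifferential has dimension three, while the real elements of the complex subdifferential form a set of dimension four. However, the short description does not extend to arbitrary Jordan structures. We exhibit an affine space of real matrices, all subgradients of $\alpha$, on which membership in the subdifferential of $\alpha_{\mathbb R}$ is decided by counting signs. This gives our lower bound. Both effects arise because a real matrix has at most one real active eigenvalue.

Section 2 collects earlier results and Section 3 states ours. Necessity is proved in Section 4, sufficiency in Section 5, and the lower bound in Section 6. Section 7 records what is left undecided.

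## 2 Review of Known Results

We use the inner product $\langle Y,E\rangle=\operatorname{Re}\operatorname{tr}Y^*E$. Let $\phi$ be $\alpha$ or $\alpha_{\mathbb R}$, and take all matrices in its domain. As in [15], $Y$ is a *regular subgradient*, written $Y\in\hat\partial\phi(X)$, if
$$\phi(X+E)\ge\phi(X)+\langle Y,E\rangle+o(\|E\|).$$
Since $\phi$ is continuous, the graph of the *subdifferential* $\partial\phi$ is the closure of the graph of $\hat\partial\phi$.

Throughout, **$Z$ denotes $Y^*$**, and $V_\lambda$ is the generalized eigenspace of $X$ for $\lambda$. Both graphs are invariant under simultaneous similarity of $X$ and $Z$, the similarity being real in the case of $\alpha_{\mathbb R}$.

**Theorem 1** [7, Theorem 2.1, Corollary 8.1, Theorem 8.3] *If $Y\in\partial\alpha(X)$, then $Z$ commutes with $X$, vanishes on $V_\lambda$ for each inactive $\lambda$, and has nonnegative real eigenvalues with sum one. These conditions are sufficient if all active eigenvalues are nondefective.*

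**Theorem 2** [7, Theorem 7.2] *We have $Y\in\hat\partial\alpha(X)$ if and only if $\operatorname{tr}Z=1$, $Z$ vanishes on $V_\lambda$ for each inactive $\lambda$, and for each active $\lambda$*
$$Z|_{V_\lambda}=\theta_1I+\theta_2N+\theta_3N^2+\cdots,\qquad N=(X-\lambda I)|_{V_\lambda},$$
*where the coefficients depend on $\lambda$, $\theta_1$ is real and nonnegative, and $\operatorname{Re}\theta_2\ge0$. In particular, $Z$ is a polynomial in $X$.*

**Theorem 3** [10, Theorem 5] *Let*
$$J=\begin{pmatrix}0&1&0\\0&0&0\\0&0&0\end{pmatrix},\qquad Y=\begin{pmatrix}a&0&0\\b&a&c\\d&0&1-2a\end{pmatrix},\qquad w=b-\frac{cd}{1-3a}.\tag{1}$$
*Then $\partial\alpha(J)$ consists of the matrices $Y$ of this form with $a\in[0,\frac12]$ and either $a=\frac13$ or $\operatorname{Re}w\ge0$.*

We need one result from complexity theory, obtained by Smolensky following Razborov [14].

**Theorem 4** [16] *Fix $D$. A circuit of depth $D$, with NOT gates and with AND, OR and parity gates of unbounded fan-in, that decides whether the sum of $N$ bits is divisible by three has $\exp(\Omega(N^{1/(2D)}))$ gates.*

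Several ideas below come from other subjects. The quadratic form in Section 4 is the one used by Eisenbud and Levine [8] and Khimshiashvili [12] to compute local degrees. Its nondegeneracy reflects the fact that generic commuting nilpotent pairs generate Gorenstein algebras [13].

Over $\mathbb C$, every commuting nilpotent pair is a limit of such pairs whose first member is nonderogatory [2]. This is the matrix form of a theorem of Briançon [4], whose strategy of lowering the order of an ideal we follow. Iarrobino showed that the real counterpart of Briançon's theorem fails [11]; see [3, Section 2]. Section 5 gives an explicit real deformation that controls signs as well as the coefficient $\theta_2$.

Finally, the reduction of polynomial signs to parities in Section 6 is familiar from the theory of fans [1] and from lower bounds for decision trees [9].

## 3 Main Results

Regular subgradients do not distinguish the two fields.

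**Lemma 1** *For real $X$, we have $\hat\partial\alpha_{\mathbb R}(X)=\hat\partial\alpha(X)\cap\mathbb R^{n\times n}$. Consequently*
$$\partial\alpha_{\mathbb R}(X)\subset\partial\alpha(X)\cap\mathbb R^{n\times n}.\tag{2}$$

*Proof* A real element of $\hat\partial\alpha(X)$ lies in $\hat\partial\alpha_{\mathbb R}(X)$ by definition. Conversely, let $Y\in\hat\partial\alpha_{\mathbb R}(X)$. The real curves $e^{\tau K}Xe^{-\tau K}$ and $X+\tau I$ give $XZ=ZX$ and $\operatorname{tr}Z=1$.

Fix an eigenvalue $\lambda$, let $N=(X-\lambda I)|_{V_\lambda}$, and regard $V_\lambda$ as a real space if $\lambda$ is real. Any operator $E$ on $V_\lambda$ extends to a real matrix: use $\bar E$ on $V_{\bar\lambda}$ if $\lambda$ is nonreal, and zero on the other generalized eigenspaces. Hence
$$\operatorname{Re}\operatorname{tr}(Z|_{V_\lambda}E)\le0\quad\text{if}\quad\operatorname{Re}\lambda+\alpha(N+\tau E)\le\alpha(X)\text{ for all small }\tau>0.\tag{3}$$
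If $\lambda$ is inactive, every $E$ qualifies, so $Z|_{V_\lambda}=0$.

Suppose $\lambda$ is active, and let $U$ be an $N$-invariant subspace. If $E$ vanishes on $U$ and has range in $U$, then $N+\tau E$ is nilpotent. Applying (3) to all such $E$ gives $ZU\subset U$.

It follows that $Z|_{V_\lambda}$ is a polynomial in $N$ (cf. [5]). Indeed, let $v_1,v_2,\dots$ generate the Jordan chains, the first being longest. Then $Zv_1=p(N)v_1$ and $Z(v_1+v_i)=p_i(N)(v_1+v_i)$ for polynomials $p,p_i$. Comparing components gives $p_i(N)=p(N)$ and $Zv_i=p(N)v_i$.

Write $p(N)=\theta_1I+\theta_2N+\cdots$, with $\theta_2=0$ if $N=0$. Taking $E=-I$, and also $E=\pm \mathrm iI$ for nonreal $\lambda$, shows that $\theta_1$ is real and nonnegative. Finally take $E=-N^T$ in a Jordan basis. The matrix $N-\tau N^T$ is similar to the skew-symmetric matrix $\sqrt\tau(N-N^T)$, so (3) gives $(\operatorname{Re}\theta_2)\operatorname{rank}N\ge0$. Now apply Theorem 2. $\square$

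Call an eigenvalue $\theta\ge0$ of algebraic multiplicity $m$ *balanced* if its Jordan blocks have size at most $\lceil m/2\rceil$ and, when $\theta>0$, $m$ is even.

**Theorem 5** *Let $X$ be real and put $V=\ker(X-\alpha(X)I)^n$. If $Y\in\partial\alpha_{\mathbb R}(X)$, then at most one eigenvalue of $Z|_V$ is unbalanced. If all active eigenvalues of $X$ are nondefective, then $\partial\alpha_{\mathbb R}(X)$ consists exactly of the real matrices satisfying this condition and those of Theorem 1.*

For example, $\operatorname{diag}(\frac13,\frac23)$ belongs to $\partial\alpha(0)$ but not to $\partial\alpha_{\mathbb R}(0)$.

**Corollary 1** *The inclusion (2) is strict whenever $\alpha(X)$ is a derogatory eigenvalue of $X$. The set $\partial\alpha_{\mathbb R}(J)$ consists of the real matrices $Y$ in (1) that satisfy one of*
$$a=\tfrac13;\qquad\quad a=\tfrac12,\ w\ge0;\qquad\quad a\in[0,\tfrac12)\setminus\{\tfrac13\},\ w=0.$$

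*Proof* On the $j$th Jordan block $\alpha(X)I+N_j$ of $X|_V$ put $Z=z_jI+N_j$, and put $Z=0$ on the other generalized eigenspaces. Choose distinct $z_j>0$ with $\operatorname{tr}Z=1$. Shifting the $j$th block of $X$ by $\mathrm ij\tau I$ shows that $Y\in\partial\alpha(X)$. Every $z_j$ is unbalanced, which proves the first claim.

For the second, let $N$ be the nilpotent Jordan block of order two. If $a\ne\frac13$, then in the basis $e_1,\ e_2-\frac c{1-3a}e_3,\ e_3+\frac d{1-3a}e_1$ we have
$$J=N\oplus0,\qquad Z=(aI+wN)\oplus(1-2a).$$
For $a<\frac12$ the eigenvalue $1-2a$ is unbalanced, so Theorem 5 forces $w=0$. In that case $Y$ is a regular subgradient at $(N-\tau N^T)\oplus0$ for $\tau>0$. For $a=\frac12$, the condition $w\ge0$ is necessary by (2), and it makes $Y$ a regular subgradient at $N\oplus(-\tau)$.

If $a=\frac13$ and $cd\ne0$, put $B=Z-\frac13I$ and $X_\tau=J+\tau B$ with $\tau>0$. Then $X_\tau$ is nilpotent and $B=X_\tau/\tau-X_\tau^2/(cd\,\tau^3)$, so $Y\in\hat\partial\alpha_{\mathbb R}(X_\tau)$. The case $cd=0$ follows by closedness. $\square$

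Theorem 5 says nothing when $Z$ has a single eigenvalue, and this is where our main obstruction appears. Let $X$ be real and nilpotent, with Jordan blocks of sizes
$$m_1>\dots>m_\ell\ge1,\qquad m_i-m_{i+1}\ge4,\qquad\ell\ge2,\tag{4}$$
whose chains are generated by $v_1,\dots,v_\ell$. The real matrices $B$ commuting with $X$ are given by
$$Bv_j=\sum_iT_{ij}(X)v_i,\tag{5}$$
where $T_{ij}(x)$ is a real polynomial of degree less than $m_i$, divisible by $x^{m_i-m_j}$ when $i<j$. The eigenvalues of $B$ are the numbers $T_{ii}(0)$; compare [10, Lemma 1].

Suppose $B$ is nilpotent. Define $s_i,b_i,c_i$ by the following lowest-order terms:
$$T_{ii}=s_ix+\cdots,\qquad T_{i+1,i}=b_i+\cdots,\qquad T_{i,i+1}=c_ix^{m_i-m_{i+1}}+\cdots.$$
Put $t_i=b_ic_i$, and call $B$ *coupled* if $t_1,\dots,t_{\ell-1}$ are all nonzero. The coupled matrices are open and dense in the linear space of real nilpotent matrices commuting with $X$. For such $B$ define
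$$\varepsilon_i=\operatorname{sign}(t_it_{i+1}\cdots t_{\ell-1}),\qquad\varepsilon_\ell=1,\qquad\kappa(B)=\sum_{m_i\text{ odd}}\varepsilon_i.$$

**Theorem 6** *Let $X$ be a real nilpotent matrix satisfying (4), let $B$ be coupled, and let $Y=\frac1nI+B^T$.*

*(a) If $s_1\ge0$, then $Y\in\partial\alpha(X)$, and*
$$Y\in\partial\alpha_{\mathbb R}(X)\iff|\kappa(B)|\le1.$$

*(b) If $s_1<0$, and either $|\kappa(B)|>1$ or $m_1>\lceil n/2\rceil$, then $Y\notin\partial\alpha_{\mathbb R}(X)$.*

To state the lower bound, define a *polynomial condition* to be one of $p>0$, $p\ge0$, $p=0$, $p\ne0$, where $p$ is any real polynomial in the entries of $Y$. A *description of depth $d$* combines finitely many such conditions by conjunctions and disjunctions, each with any number of terms, nested at most $d$ deep. Its *size* is the number of conditions and connectives, a repeated subexpression being counted once. After denominators are cleared, Theorem 3 and Corollary 1 give descriptions of depth two.

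For even $\ell$, let $X_\ell$ be the nilpotent Jordan matrix with blocks of sizes $4\ell-3,\dots,9,5,1$. Its order is $n=\ell(2\ell-1)$.

**Theorem 7** *(a) If $\partial\alpha_{\mathbb R}(X_\ell)$ is a union of $M$ sets, each defined by finitely many simultaneous polynomial conditions, then $M\ge2^{\ell/2}/(\ell+1)$.*

*(b) For each $d$ there is $C_d>0$ such that, for all large even $\ell$, every description of $\partial\alpha_{\mathbb R}(X_\ell)$ of depth $d$ has size at least $\exp\big(C_d\,n^{1/(4d+8)}\big)$.*

## 4 Proof of the Necessary Conditions

Let $(X_\nu,Z_\nu)\to(X,Z)$ be real pairs with $Z_\nu^T\in\hat\partial\alpha_{\mathbb R}(X_\nu)$. By Lemma 1, they have the form given in Theorem 2.

Suppose $\lambda,\bar\lambda$ are nonreal eigenvalues of $X_\nu$, each of multiplicity $e$. Since $Z_\nu$ is real, it has the same real eigenvalue $z$ on both generalized eigenspaces, and
$$(Z_\nu-zI)^e\text{ annihilates their sum, which has dimension }2e.\tag{6}$$

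**Necessity in Theorem 5.** Let $\theta$ be an eigenvalue of $Z|_V$ of multiplicity $m$. Let $P_\nu$ be the spectral projector of $X_\nu$ for a small disc centered at $\alpha(X)$, and $Q_\nu$ that of $Z_\nu$ for a small disc centered at $\theta$. These projectors are real, commute and converge. For large $\nu$, the range $W_\nu$ of $P_\nu Q_\nu$ has dimension $m$ and is a sum of generalized eigenspaces of $X_\nu$.

Each $X_\nu$ has at most one real active eigenvalue. After passing to a subsequence, therefore, for every $\theta$ with at most one exception, no real active eigenvalue occurs in $W_\nu$. Consider such a $\theta$, and let $2d$ be the total multiplicity of the active eigenvalues in $W_\nu$.

If no inactive eigenvalue occurs in $W_\nu$, then $m=2d$. This is always the case when $\theta>0$. Otherwise $\theta=0$ and $2d<m$, and the single factor $Z_\nu$ annihilates the inactive part. By (6), in both cases $W_\nu$ is annihilated by a product of at most $\lceil m/2\rceil$ factors $Z_\nu-zI$ with $z\to\theta$. Passing to the limit shows that $\theta$ is balanced. $\square$

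For Theorem 6 we record two properties of the matrix $T=(T_{ij})$ of a coupled $B$. Put $D=\operatorname{diag}(x^{m_i})$ and $z_i=X^{m_i-1}v_i$.

**Lemma 2** *(a) The matrix $T(0)$ is strictly lower triangular with subdiagonal $(b_p)$, and represents $B$ on $\mathbb R^n/X\mathbb R^n$ in the basis $(v_p)$. The matrix $(D^{-1}TD)(0)$ is strictly upper triangular with superdiagonal $(c_p)$, and represents $B$ on $\ker X$ in the basis $(z_p)$.*

*(b) Fix $i$. Let $\omega_1=0$, and let $\omega_{p+1}-\omega_p$ equal $1$ for $p<i$ and $m_p-m_{p+1}-1$ for $p\ge i$. With $\Omega=\operatorname{diag}(x^{\omega_p})$, the matrix $S^{(i)}=x^{-1}\Omega T\Omega^{-1}$ is polynomial. At $x=0$ it has diagonal $(s_p)$, entries $b_p$ in positions $(p+1,p)$ for $p<i$, entries $c_p$ in positions $(p,p+1)$ for $p\ge i$, and zeros elsewhere.*

*Proof* Part (a) is read from (5). For (b), the $(p,q)$ entry of $S^{(i)}$ has order at least $\omega_p-\omega_q-1$ if $p>q$, and at least $m_p-m_q-(\omega_q-\omega_p)-1$ if $p<q$. Both bounds are at least $|p-q|-1$, and they are zero only in the positions listed. $\square$

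**Necessity of $|\kappa(B)|\le1$.** By Lemma 2(a), $v_1$ is cyclic for the pair $(X,Z)$: there are real polynomials $p_1,\dots,p_n$ such that the vectors $p_j(X,Z)v_1$ form a basis. The same polynomials give a basis for $(X_\nu,Z_\nu)$ when $\nu$ is large.

Let $\varphi$ be the coordinate along $z_1$ in the Jordan basis of $X$, and define
$$H(Pv_1,Qv_1)=\varphi(PQv_1),\qquad P,Q\in\mathbb R[X,Z].$$
By commutativity, this is a well-defined symmetric form for which $X$ and $Z$ are self-adjoint. Define $H_\nu$ in the same way from $(X_\nu,Z_\nu)$, keeping $v_1$ and $\varphi$ fixed. The bases just described show that $H_\nu\to H$.

We compute the signature of $H$. Self-adjointness gives
$$H(X^pv_i,X^qv_j)=0\quad\text{if }p+q\ge\min(m_i,m_j).\tag{7}$$
In particular, $z_i$ is orthogonal to $X\mathbb R^n$ and to $v_j$ for $j>i$. Lemma 2(a) now gives
$$b_1\cdots b_{i-1}H(v_i,z_i)=H(B^{i-1}v_1,z_i)=\varphi(B^{i-1}z_i)=c_1\cdots c_{i-1}.$$
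So $H(v_i,z_i)$ has sign $\varepsilon_1\varepsilon_i$.

Multiply each basis vector $X^pv_i$ by $\tau^{(m_i-1)/2-p}$ and let $\tau\downarrow0$. By (7), the Gram matrix tends to a block diagonal matrix whose $i$th block is $H(v_i,z_i)$ times the reversal matrix of order $m_i$. A reversal matrix has signature $1$ for odd order and $0$ for even order. Thus $H$ is nondegenerate with signature $\varepsilon_1\kappa(B)$, and so is $H_\nu$ for large $\nu$.

On the other hand, $Z_\nu$ is a polynomial in $X_\nu$, so $v_1$ is cyclic for $X_\nu$ alone. Also $Z_\nu$ is invertible for large $\nu$, so every eigenvalue of $X_\nu$ is active. Its characteristic polynomial is therefore
$$(x-\alpha_\nu)^rq(x)\bar q(x),\qquad\alpha_\nu=\alpha(X_\nu),\qquad\deg q=d,\qquad r+2d=n,\tag{8}$$
where the roots of $q$ lie in the open upper half-plane.

The range of $P=(X_\nu-\alpha_\nu I)^{\lceil r/2\rceil}q(X_\nu)$ has dimension $\lfloor n/2\rfloor$. The Hermitian extension of $H_\nu$ vanishes on this range, because $\bar PP=0$. Hence $H_\nu$ has at least $\lfloor n/2\rfloor$ positive and $\lfloor n/2\rfloor$ negative squares, and $|\kappa(B)|\le1$. $\square$

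**Necessity of $s_1\ge0$ when $m_1>\lceil n/2\rceil$.** Put $k=\lceil n/2\rceil$. We may assume that $r$ and $d$ in (8) are constant, and then $k-d=\lceil r/2\rceil$. By Theorem 2, the generalized eigenspace for $\alpha_\nu$, if present, is annihilated by
$$\big(Z_\nu-\theta_1I-\theta_2(X_\nu-\alpha_\nu I)\big)^{k-d},\qquad\theta_2\ge0.$$
Divide by $(1+\theta_2)^{k-d}$, multiply by the factors in (6), and pass to a convergent subsequence. All eigenvalues of $Z_\nu$ tend to $1/n$, so
$$\big((1-\eta)B-\eta X\big)^{k-d}B^d=0\quad\text{for some }\eta\in[0,1].$$
Apply this operator to $v_1$. Since $S^{(1)}(0)$ is triangular and $k<m_1$, the coefficient of $X^kv_1$ in the result is $((1-\eta)s_1-\eta)^{k-d}s_1^d$. This cannot vanish if $s_1<0$. $\square$

## 5 Proof of the Sufficient Conditions

**Sufficiency in Theorem 5.** We may assume $\alpha(X)=0$. We construct real matrices $X_\tau\to X$ as $\tau\downarrow0$, leaving the inactive part of $X$ unchanged.

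For an active $\lambda$ with $\operatorname{Im}\lambda>0$, put $Z|_{V_\lambda}$ in Jordan form. On its $j$th block $\theta I+N$, set $X_\tau=(\lambda+\mathrm ij\tau)I+\tau N$. Use the conjugate operator on $V_{\bar\lambda}$.

Suppose first that $Z|_V$ is a direct sum of at most one single Jordan block, some pairs of equal Jordan blocks, and a zero matrix. On the single block, the $j$th pair and the zero matrix, respectively, let $X_\tau$ be
$$\tau N,\qquad\tau\begin{pmatrix}N&jI\\-jI&N\end{pmatrix},\qquad-\tau I,$$
where $N$ is the nilpotent part of the block concerned. Theorem 2 gives $Y\in\hat\partial\alpha_{\mathbb R}(X_\tau)$ for small $\tau$.

In general, $Z|_V$ is a limit of real matrices of this special form with nonnegative eigenvalues. To see this, recall that two Jordan blocks of sizes $p\ge q\ge1$ for one real eigenvalue can be changed to sizes $p+1,q-1$ by an arbitrarily small real perturbation. Repeating this, we give the unbalanced eigenvalue, if there is one, a single block. We give each balanced eigenvalue blocks of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$.

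These sizes are equal unless $\theta=0$ and $m=2e+1$. In that case add a small $z>0$ to all diagonal entries of these blocks except the last one of the larger block. The result has two blocks of size $e$ for $z$ and a simple eigenvalue zero. Normalizing the trace and using closedness completes the proof. $\square$

We turn to Theorem 6(a). The plan is to represent $(X,B)$ by a plane curve with $\ell$ branches, and then remove the branches one at a time.

Let $\mathcal O=\mathbb R[[x]]$ and $R=\mathbb R[[x,y]]$. Limits and $O(\cdot)$ estimates for power series are understood coefficientwise. Call an ideal $(f,g)\subset R$ a *star with $\ell$ branches* if
$$f=\prod_{i=1}^\ell(y-x\sigma_i),\qquad g(x,x\sigma_i)=a_i\pi_ix^{k_i+\ell-1},\qquad\pi_i=\prod_{p\ne i}(\sigma_i-\sigma_p).\tag{9}$$
Here the $\sigma_i\in\mathcal O$ have distinct constant terms, the $a_i\in\mathcal O$ are units, and the $k_i$ are positive integers. These data determine $g$ modulo $f$, so we may take
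$$g=\sum_ia_ix^{k_i}\prod_{p\ne i}(y-x\sigma_p).\tag{10}$$
By additivity of intersection multiplicities,
$$\dim R/(f,g)=\sum_ik_i+\ell(\ell-1).\tag{11}$$
The *pair* of the star consists of multiplication by $x$ and by $y$ on $R/(f,g)$. Its *signature* is $\sum_{k_i\text{ odd}}\operatorname{sign}a_i(0)$.

**Lemma 3** *If $B$ is coupled and the $s_i$ are distinct, then $(X,B)$ is similar to the pair of a star with $\sigma_i(0)=s_i$, $k_i=m_i-2(\ell-i)$ and signature $\pm\kappa(B)$.*

*Proof* Let $y$ act on $\mathcal O^\ell$ by $T$. By (5), $(X,B)$ is the action of $(x,y)$ on $\mathcal O^\ell/D\mathcal O^\ell$. By Lemma 2(a) and Nakayama's lemma, $e_1$ generates $\mathcal O^\ell$ over $\mathcal O[y]$, and $x^{m_\ell}e_\ell$ generates $D\mathcal O^\ell$. Hence the quotient is $\mathcal O[y]/(f,g)=R/(f,g)$, where
$$f=\det(yI-T),\qquad g(x,T)e_1=x^{m_\ell}e_\ell.$$

The eigenvalues of $S^{(i)}(0)$ are the distinct numbers $s_p$. By Hensel's lemma, $f=\prod(y-x\sigma_p)$ with $\sigma_p(0)=s_p$, and $S^{(i)}$ has a left eigenvector $u\in\mathcal O^\ell$ for $\sigma_i$ which at $x=0$ satisfies
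$$u_i=1,\qquad u_p=\frac{b_pu_{p+1}}{s_i-s_p}\quad(p<i),\qquad u_p=\frac{c_{p-1}u_{p-1}}{s_i-s_p}\quad(p>i).$$
Multiplying the equation for $g$ by the left eigenvector $u\Omega$ of $T$ gives $g(x,x\sigma_i)=x^{m_\ell+\omega_\ell}u_\ell/u_1$. The exponent is $m_i-\ell+2i-1=k_i+\ell-1$. So (9) holds, with
$$a_i(0)=\frac{t_i\cdots t_{\ell-1}}{b_1\cdots b_{\ell-1}\prod_{p>i}(s_i-s_p)^2}.$$
As $k_i\equiv m_i\pmod2$, the signature is $\pm\kappa(B)$. $\square$

**Lemma 4** *Consider a star with $\ell\ge2$ branches and $k_i>k_\ell$ for $i<\ell$. Fix $j<\ell$, and obtain $(\delta_1,\dots,\delta_{\ell-1})$ from $(k_\ell,1,\dots,1)$ by adding one to the $j$th entry. Assume one of the following:*

*(i) $k_\ell$ is even and $j=1$;*

*(ii) $k_\ell$ is odd, and either $k_j$ is even or $a_j(0)a_\ell(0)<0$.*

*Then, in suitable bases, the pair of the star is a limit of pairs of stars with $\ell-1$ branches. Their data satisfy $k_i'=k_i+\delta_i+1$ and $\sigma_i'(0)\to\sigma_i(0)$, and $a_i'(0)/a_i(0)$ has the same sign for all $i$ with $\delta_i$ odd.*

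*Proof* **Step 1: the deformation.** Note that $\sum\delta_i=k_\ell+\ell-1$. Define units of $\mathcal O$ by
$$\Delta_i=\prod_{p<\ell,\ p\ne i}(\sigma_i-\sigma_p)^{\delta_p}\quad(i\le\ell),\qquad\mu=\frac{a_\ell\pi_\ell}{\Delta_\ell}.$$
For small $\tau\ne0$ of a fixed sign, we choose units $\zeta_i$, $i<\ell$, satisfying
$$\zeta_i^{\delta_i}=\frac{a_i\pi_i}{\mu\Delta_i}\Big(\frac\tau{\sigma_i-\sigma_\ell}\Big)^{k_i-k_\ell}.\tag{12}$$
This is always possible when $\delta_i$ is odd. The only even exponent is $\delta_j$ in case (ii).

In that case, at $x=0$, the sign of $\pi_j/\Delta_j$ is that of $\sigma_j-\sigma_\ell$, and the sign of $\pi_\ell/\Delta_\ell$ is the opposite. So the right side of (12) has the sign of
$$-a_ja_\ell\big(\tau/(\sigma_j-\sigma_\ell)\big)^{k_j-k_\ell}.$$
If $k_j$ is even, we choose the sign of $\tau$ to make this positive. If $k_j$ is odd, it is positive by hypothesis. Thus each $\zeta_i$ can be taken to be a fixed unit times $|\tau|^{(k_i-k_\ell)/\delta_i}$, and $\zeta_i\to0$.

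Put $r_i=\sigma_i-\zeta_i$, introduce the variable $\sigma=y/x$, and define
$$\Pi=\prod_{i\le\ell}(\sigma-\sigma_i),\qquad h=\prod_{i<\ell}(\sigma-r_i),\qquad G=\mu\tau^{k_\ell+1}\frac{\prod_{i<\ell}(\sigma-r_i)^{k_i'}}{\prod_{i\le\ell}(\sigma-\sigma_i)^{k_i+1}}.$$
Then $f_\tau=x^{\ell-1}(x\Pi-\tau h)$ belongs to $\mathcal O[y]$ and tends to $f$.

**Step 2: the second generator.** We work in $\mathbb R((x))[\sigma]/(x\Pi-\tau h)$, where each $\sigma-\sigma_i$ is invertible because $h(\sigma_i)\neq0$. We show that $x^{\ell-2}G$ is represented by some $g_\tau\in\mathcal O[y]$ that tends to (10).

Put $\gamma_i=\tau h(\sigma_i)/\pi_i$ and $\xi_i=\gamma_i/(\sigma-\sigma_i)$. The $\gamma_i$ are units tending to zero. Partial fractions give
$$\sum_i\xi_i=x,\qquad\xi_i\xi_p=\frac{\gamma_p\xi_i-\gamma_i\xi_p}{\sigma_i-\sigma_p}\quad(p\ne i).\tag{13}$$
Let $L_i=\pi_i^{-1}\prod_{p\ne i}(\sigma-\sigma_p)$. Since $\sum L_p=1$,
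$$\xi_i-xL_i=\sum_{p\ne i}(\xi_iL_p-\xi_pL_i).$$
The right side is a polynomial in $\mathcal O[\sigma]$ of degree at most $\ell-2$ that tends to zero. Moreover, (13) and the identity $\xi_i^2=x\xi_i-\sum_{p\ne i}\xi_i\xi_p$ show by induction that $\xi_i^e-x^{e-1}\xi_i$ is an $\mathcal O$-linear combination of the $\xi_p$ with coefficients tending to zero. Therefore
$$x^{\ell-2}\xi_i^e=x^{e+\ell-2}L_i+o(1)\qquad(e\ge1),\tag{14}$$
with both terms on the right in $\mathcal O[y]$.

Now expand $G$ in partial fractions:
$$G=G_0(\sigma)+\sum_{i=1}^\ell\sum_{e=1}^{k_i+1}C_{ie}\,\xi_i^e,\qquad C_{ie}\in\mathcal O.$$
The polynomial $G_0\in\mathcal O[\sigma]$ has degree $\sum\delta_i-k_\ell-1=\ell-2$ and tends to zero. So $x^{\ell-2}G_0$ lies in $\mathcal O[y]$ and tends to zero. We claim that
$$C_{ie}=O(|\tau|^{k_i+1-e}),\qquad C_{i,k_i+1}\to a_i\pi_i.\tag{15}$$
For $i=\ell$ this follows from $\gamma_\ell/\tau\to1$ and $\mu\Delta_\ell=a_\ell\pi_\ell$. For $i<\ell$, put $v=\sigma-\sigma_i$ and write
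$$G=\mu\tau^{k_\ell+1}(v+\zeta_i)^{k_i+1+\delta_i}\,v^{-k_i-1}\,U(v).\tag{16}$$
Here $U$ is a rational function whose expansion in $\mathcal O[[v]]$ has a limit as $\tau\to0$, and
$$U(0)\to\Delta_i(\sigma_i-\sigma_\ell)^{-k_\ell-1},\qquad\frac{\gamma_i}{\tau\zeta_i}\to\frac1{\sigma_i-\sigma_\ell}.$$
The coefficient of $v^{-e}$ in (16) is $\tau^{k_\ell+1}\zeta_i^{\delta_i+e}$ times a bounded series. Dividing by $\gamma_i^e$ and using (12) gives the estimate in (15). For $e=k_i+1$ we obtain
$$C_{i,k_i+1}=\mu\tau^{k_\ell-k_i}\zeta_i^{\delta_i}\Delta_i(\sigma_i-\sigma_\ell)^{k_i-k_\ell}(1+o(1))\to a_i\pi_i,$$
again by (12). Together, (14) and (15) produce $g_\tau\to g$.

**Step 3: the new star.** Fix a small $\tau$. By Hensel's lemma, $x\Pi-\tau h$ has roots $\sigma_i'\in\mathcal O$ with $\sigma_i'(0)=r_i(0)$, for $i<\ell$. Thus
$$f_\tau=(y+\beta)\prod_{i<\ell}(y-x\sigma_i'),\qquad\beta\in\mathcal O,\quad\beta(0)=-\tau,$$
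and $y+\beta$ is a unit of $R$. The equation for $\sigma_i'$ gives
$$\sigma_i'-r_i=\frac{x\,\Pi(\sigma_i')}{\tau\prod_{p<\ell,\,p\ne i}(\sigma_i'-r_p)},$$
which has order exactly one. So $g_\tau(x,x\sigma_i')=x^{\ell-2}G(\sigma_i')$ has order $k_i'+\ell-2$. Hence $(f_\tau,g_\tau)$ is a star with $\ell-1$ branches and exponents $k_i'$.

To find the signs, evaluate at $x=0$ and let $\tau\to0$. Then
$$\sigma_i'-\sigma_i=-\zeta_i,\qquad\frac{\sigma_i'-r_i}x\sim-\frac{\zeta_i(\sigma_i-\sigma_\ell)}\tau,\qquad\pi_i'\to\frac{\pi_i}{\sigma_i-\sigma_\ell}.$$
Substituting in (16) and using (12), we get
$$a_i'(0)\sim a_i(0)\,\big(\sigma_i(0)-\sigma_\ell(0)\big)^{\delta_i+1}(-\tau)^{-\delta_i}.$$
For odd $\delta_i$, the ratio $a_i'(0)/a_i(0)$ therefore has the sign of $-\tau$.

**Step 4: convergence of the pairs.** By (11), $(f_\tau,g_\tau)$ and $(f,g)$ have the same codimension $n$, so both contain $(x,y)^n$. Their images in the finite-dimensional space $R/(x,y)^n$ are the ranges of the maps $(p,q)\mapsto pf_\tau+qg_\tau$ and $(p,q)\mapsto pf+qg$. The former maps converge to the latter and have the same rank, so the ranges converge. Identifying every quotient with one fixed complement of the limiting range, we see that the multiplication matrices converge. $\square$

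**Sufficiency in Theorem 6(a).** Let $\mathcal G$ be the set of real pairs $(A,C)$ with $\frac1nI+C^T\in\partial\alpha_{\mathbb R}(A)$. It is closed and invariant under simultaneous similarity. We show by induction on $\ell$ that $\mathcal G$ contains the pair of every star of codimension $n$ satisfying
$$\sigma_1(0)>0,\qquad\lceil k_1/2\rceil>\dots>\lceil k_\ell/2\rceil,\qquad|\text{signature}|\le1.\tag{17}$$

For $\ell=1$, the pair is $(N,N\sigma_1(N))$ with $N$ a nilpotent Jordan block, and Theorem 2 applies. For $\ell\ge2$ we use Lemma 4. Note that $k_i'\equiv k_i\pmod2$ exactly when $\delta_i$ is odd. There are three cases.

1. If $k_\ell$ is even, take $j=1$. All $\delta_i$ are odd, so the signature is preserved up to sign.
2. If $k_\ell$ is odd and some $j<\ell$ has $k_j$ odd and $a_j(0)a_\ell(0)<0$, take that $j$. The opposite contributions of $j$ and $\ell$ both disappear, and the others are multiplied by a common sign.
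3. Otherwise $k_\ell$ is odd and all contributions have the same sign. By (17), $k_\ell$ is then the only odd exponent. Take $j=1$. Afterwards $k_1'$ is the only odd exponent.

In each case $\lceil k_i/2\rceil$ increases by exactly one for $1<i<\ell$, and by at least one for $i=1$. The new stars thus satisfy (17) for small $\tau$, and closedness of $\mathcal G$ completes the induction.

Now let $B$ be coupled, with $s_1\ge0$ and $|\kappa(B)|\le1$. By closedness, we may perturb $s_1,\dots,s_{\ell-1}$ so that $s_1>0$ and all $s_i$ are distinct. The star of Lemma 3 has $k_i-k_{i+1}\ge2$ by (4), so it satisfies (17). Hence $Y\in\partial\alpha_{\mathbb R}(X)$.

Over $\mathbb C[[x]]$, equation (12) is always solvable. The same induction, with $j=1$ at each step, the hypothesis $\operatorname{Re}\sigma_1(0)>0$ and no condition on signs, gives $Y\in\partial\alpha(X)$ for every value of $\kappa(B)$. This completes the proof of Theorem 6. $\square$

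## 6 The Lower Bound

We prove Theorem 7. For $t\in\mathbb R^{\ell-1}$, define $B(t)$ commuting with $X_\ell$ by
$$T_{i+1,i}=1,\qquad T_{i,i+1}=t_ix^4,$$
with all other entries of $T$ zero. The matrix $Y(t)=\frac1nI+B(t)^T$ is affine in $t$. By Theorem 6(a) and closedness, $Y(t)\in\partial\alpha(X_\ell)$ for every $t$. All $m_i$ are odd and $\ell$ is even, so when no $t_i$ vanishes, the same theorem gives
$$Y(t)\in\partial\alpha_{\mathbb R}(X_\ell)\iff1+\sum_{i=1}^{\ell-1}\operatorname{sign}(t_i\cdots t_{\ell-1})=0.\tag{18}$$

Take a description of $\partial\alpha_{\mathbb R}(X_\ell)$ and substitute $Y(t)$ in its polynomials. Choose an integer $K\ge2$ exceeding all their degrees. For $e\in\{\pm1\}^\ell$ put
$$t_i=e_ie_{i+1}\tau^{K^i}.$$
Distinct monomials receive distinct powers of $\tau$. So there is a single small $\tau>0$ for which each nonzero polynomial has, for every $e$, the sign of its term with the lowest power of $\tau$.

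As a function of $e$, each polynomial condition is now constant or a parity condition $\prod_{i\in I}e_i=\pm1$. By (18), the whole description holds exactly when
$$e_1+\dots+e_\ell=0.\tag{19}$$

**Part (a).** A consistent system of parity conditions defines a coset $e^0\Gamma$ of a subgroup $\Gamma\subset\{\pm1\}^\ell$. If (19) holds on this coset, then $\sum_ie_i^0\gamma_i=0$ for all $\gamma\in\Gamma$.

The coordinates $\gamma_i$ are characters of $\Gamma$, and distinct characters are linearly independent. Each character that occurs as a coordinate must therefore occur at least twice. So at most $\ell/2$ coordinates determine $\gamma$, and $|\Gamma|\le2^{\ell/2}$. Equation (19) has $\binom\ell{\ell/2}\ge2^\ell/(\ell+1)$ solutions, which gives the bound on $M$.

**Part (b).** A description of depth $d$ and size $S$ yields a circuit for (19) of depth $d+1$ with $O(S)$ gates, whose first layer consists of parity gates. By fixing the last $\ell/2$ inputs, it can test whether the first $\ell/2$ inputs contain any prescribed number of entries $-1$.

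The disjunction of at most $\ell$ such tests decides whether that number is divisible by three. It has depth $d+2$ and $O(\ell S)$ gates. Theorem 4 gives
$$S\ge\exp\big(\Omega(\ell^{1/(2d+4)})\big),$$
and $n<2\ell^2$ completes the proof. $\square$

## 7 Concluding Remarks

The subgradient conditions of [10] can be strengthened for real matrices, but they have no extension to all real matrices of bounded depth and polynomial size. This is a statement about formulas and not about running time, since (18) is easy to evaluate. It also says nothing about the complex subdifferential, which contains every $Y(t)$.

Theorem 7 carries over to the spectral radius $\rho$ on real matrices, at the matrices $e^{X_\ell}$. Indeed $\rho(e^A)=e^{\alpha(A)}$, and the exponential is a local diffeomorphism at a nilpotent matrix, so the two subdifferentials differ by an invertible linear map.

We have not determined $\partial\alpha_{\mathbb R}(X)$ for every $X$, and we have not treated horizon subgradients. Even for coupled $B$ under (4), Theorem 6 leaves undecided the case $s_1<0$, $|\kappa(B)|\le1$, $m_1\le\lceil n/2\rceil$.
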